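# Bounding the Depth of Deterministic Decision Trees Using Fractional Analogues of Nondeterministic Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study DDTs (Deterministic Decision Trees) and NDTs (Nondeterministic Decision Trees) that recognize properties of DRSs (Decision Rule Systems). Durdymyradov and Moshkov proved that their minimum depths $h^d$ and $h^a$ satisfy $h^d\le (h^a)^2$. We replace the paths of an NDT by nonnegative weight vectors and obtain a parameter $\sigma$ such that $h^d\le\sigma\le(h^a)^2$ for every task. For some tasks, $\sigma$ is of the order of $h^a$, while the standard refinements of the quadratic bound remain of the order of $(h^a)^2$. For Boolean functions, it follows that deterministic depth is at most the private-coin certificate game complexity, and hence at most the square of the expectational certificate complexity. These two bounds were known, up to constant factors, for zero-error randomized trees. We also consider DDTs that may err with probability $\varepsilon$ under a given, arbitrary distribution of inputs. If $h^a\to\infty$ and $\ln(1/\varepsilon)=o(h^a)$, then depth $(1/2+o(1))(h^a)^2$ suffices. The constant $1/2$ is optimal as $\varepsilon\to0$.

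**Keywords:** Deterministic Decision Tree, Nondeterministic Decision Tree, Decision Rule System, Certificate Game

## 1. Introduction

DRSs (Decision Rule Systems) and DTs (Decision Trees) are two basic ways to describe how a decision depends on the values of features. The cost of passing from rules to trees has been studied in many settings [1] [2]. An NDT (Nondeterministic Decision Tree) only has to justify the solution for each input, whereas a DDT (Deterministic Decision Tree) has to find it by computing features one at a time.

Durdymyradov and Moshkov [3] considered the task $T(\varphi,S,k)$ of finding the value of a map $\varphi$ on an unknown tuple of values of the $k$-valued features of a DRS $S$. Their main theorem states that the minimum depths $h^d$ and $h^a$ of a DDT and an NDT solving this task satisfy

$$h^a\le h^d\le (h^a)^2 .$$

For Boolean functions, $h^a$ is the certificate complexity, and the bound goes back to [4]-[6]. It is attained by some tasks. A stronger theorem must therefore use a finer parameter or ask less of the DDT. We obtain one result of each kind.

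Several refinements are known for Boolean functions. The depth $h^d$ is at most each of the following products:

- the two one-sided certificate complexities (see [7]);
- a one-sided certificate complexity and the block sensitivity [8];
- the degree and the block sensitivity [9].

Another line of work replaces certificates by weights. Gavinsky *et al.* [10] introduced the expectational certificate complexity $\mathrm{EC}\le h^a$ and proved that a zero-error randomized tree needs $O(\mathrm{EC}^2)$ queries in expectation. For DDTs, their inequalities combined with [8] give a bound that is cubic in $\mathrm{EC}$. Chakraborty *et al.* [11] introduced the private-coin certificate game complexity $\mathrm{CG}\le \mathrm{EC}^2$ and strengthened the randomized bound to $O(\mathrm{CG})$. These two papers are the closest to ours.

We show that these bounds need neither randomness nor a constant factor, and that they hold for any number of feature values and solutions. We define parameters $\sigma$, $h^e$, and $h^f$ of a task, which extend $\mathrm{CG}$, $\mathrm{EC}$, and the fractional certificate complexity, respectively. Our main result (Theorem 5) is

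$$h^d\le\sigma\le\min\{(h^e)^2,\;h^ah^f\}\le (h^a)^2 .$$

The first inequality is the new one. We also give tasks for which $h^a$, $h^d$, and $\sigma$ are all $\Theta(m)$, while $(h^a)^2$ and the three products listed above are $\Omega(m^2)$.

The DDT in the proof distributes a load over the features and computes a feature when its load reaches one. Strategies of this kind were used for evaluating functions with priced variables by Charikar *et al.* [12] and, with fractional weights, by Cicalese and Laber [13]. There, the cost is compared with that of an ordinary certificate. Our observation is that the certificate can be fractional as well, with no loss in the bound.

Our second result (Theorem 8) concerns the constant in the quadratic bound. Let $h=h^e\ge1$. For every distribution of inputs and every $\varepsilon\in(0,1)$, we construct a DDT with error at most $\varepsilon$ and depth at most

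$$\left\lceil \frac{h(h+1)}2+h\sqrt{(h+1)\ln(1/\varepsilon)}+2h\ln(1/\varepsilon)\right\rceil .$$

The leading constant $1/2$ is optimal as $\varepsilon\to0$. Quadratic bounds for trees with errors were obtained from other hypotheses in [14] [15], for independent features and without a sharp constant. Our construction is greedy. Its measure of uncertainty is the square root of a weighted number of pairs of tuples with different solutions. It combines the pair count used in [1], the square-root splitting criterion of Kearns and Mansour [16], and exponential weights.

We do not claim that $\sigma$ is always below the bounds of [8] [9], or that optimal weights can be found efficiently.

Section 2 fixes the notation, and Section 3 examines two sequences of DRSs. Section 4 proves the main theorem. Section 5 deals with DDTs that may err, and Section 6 concludes the paper.

## 2. Definitions

The notation for DRSs and DTs follows [3].

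### 2.1. DRSs—Decision Rule Systems

Let $k\ge2$ and $E_k=\{0,\dots,k-1\}$.

**Definition 1** *A decision rule is an expression $(f_{i_1}=b_1)\wedge\dots\wedge(f_{i_m}=b_m)\to d$ with $m\ge1$ distinct features, values $b_1,\dots,b_m\in E_k$, and a nonnegative integer $d$. A DRS is a finite nonempty set of such rules.*

Let $f_1,\dots,f_n$ be the features of a DRS $S$. A rule is *applicable* for a tuple $\bar b\in E_k^n$ of their values if $\bar b$ satisfies its left-hand side.

**Definition 2** *A solution map is an arbitrary map $\varphi$ defined on $E_k^n$. Its values are called solutions. The task $T(\varphi,S,k)$ is to find $\varphi(\bar b)$ by computing features of an unknown tuple $\bar b$.*

Let $\alpha$ be a consistent system of equations of the form $f_i=c$, $c\in E_k$. We write $E_k^n(\alpha)$ for the set of tuples satisfying $\alpha$, and $I(\alpha)$ for the set of indices of features absent from $\alpha$. The system $\alpha$ is *terminal* if $\varphi$ is constant on $E_k^n(\alpha)$. For two tuples, put $\Delta(\bar b,\bar d)=\{i:b_i\ne d_i\}$. If both belong to $E_k^n(\alpha)$, then $\Delta(\bar b,\bar d)\subseteq I(\alpha)$.

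### 2.2. DTs—Decision Trees

**Definition 3** *A DT over $T(\varphi,S,k)$ is a finite rooted tree with at least two nodes. The root and its edges are unmarked. Each leaf carries a solution. Every other node, called internal, carries a feature, and its leaving edges carry numbers from $E_k$. The DT is a DDT if exactly one edge leaves the root and the edges leaving any internal node carry distinct numbers.*

A path $\mathcal P$ from the root to a leaf determines an equation system $K(\mathcal P)$ and a solution $\tau(\mathcal P)$. It *accepts* the tuples satisfying $K(\mathcal P)$. The *depth* of a DT is the largest number of internal nodes on such a path.

**Definition 4** *A DT is an NDT solving the task if every tuple is accepted by some path, and $\tau(\mathcal P)=\varphi(\bar b)$ whenever $\mathcal P$ accepts $\bar b$. A DDT with this property is a DDT solving the task. The minimum depths of such trees are $h^a(\varphi,S,k)$ and $h^d(\varphi,S,k)$, respectively.*

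**Definition 5** *The error of a DDT under a probability distribution $\mu$ on $E_k^n$ is the probability that $\bar b$ is not accepted by a path with the solution $\varphi(\bar b)$. We denote by $h^d_\varepsilon(\varphi,S,k)$ the least $D$ such that, for every $\mu$, some DDT of depth at most $D$ has error at most $\varepsilon$.*

By the minimax principle [17], $h^d_\varepsilon$ is also the minimum depth of a randomized tree that errs with probability at most $\varepsilon$ on each tuple. We omit the arguments $(\varphi,S,k)$ when the task is clear.

### 2.3. Weight Schemes

All weight vectors have $n$ nonnegative real coordinates, and $\|u\|=\sum_iu(i)$.

**Definition 6** *A weight scheme consists of a linear order $\prec$ on the solutions and weight vectors $u_{\bar b},v_{\bar b}$, $\bar b\in E_k^n$, such that*

$$\sum_{i\in\Delta(\bar b,\bar d)}u_{\bar b}(i)\,v_{\bar d}(i)\ge1\quad\text{whenever }\varphi(\bar b)\prec\varphi(\bar d). \tag{1}$$

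*Its value is $\max_{\bar b}\|u_{\bar b}\|\cdot\max_{\bar d}\|v_{\bar d}\|$. The infimum of these values is denoted by $\sigma(\varphi,S,k)$.*

For a nonconstant Boolean function, each tuple needs only one of its two vectors. Normalizing these vectors shows that $1/\sigma$ is the best worst-case winning probability in the following game. Two players receive tuples with different solutions and independently choose an index at random. They win if they choose the same index and the tuples differ there. Thus $\sigma$ is the parameter $\mathrm{CG}$ of [11].

**Definition 7** *We denote by $h^e(\varphi,S,k)$ the minimum of $\max_{\bar b}\|w_{\bar b}\|$ over all families of vectors $w_{\bar b}\in[0,1]^n$ such that*

$$\sum_{i\in\Delta(\bar b,\bar d)}w_{\bar b}(i)\,w_{\bar d}(i)\ge1\quad\text{whenever }\varphi(\bar b)\ne\varphi(\bar d). \tag{2}$$

*We denote by $h^f(\varphi,S,k)$ the minimum of $\max_{\bar d}\|v_{\bar d}\|$ over all families of weight vectors such that*

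$$\sum_{i\in\Delta(\bar b,\bar d)}v_{\bar d}(i)\ge1\quad\text{whenever }\varphi(\bar b)\ne\varphi(\bar d). \tag{3}$$

For Boolean functions, $h^e$ is the parameter $\mathrm{EC}$ of [10], and $h^f$ is the fractional certificate complexity (see [18]).

## 3. Preliminary Discussion

In this section, $k=2$, and $\varphi(\bar b)$ equals 1 if some rule is applicable for $\bar b$ and 0 otherwise. We consider two sequences of DRSs. The first shows how far upper bounds in terms of $h^a$ can go. The second shows how much can be gained by using $\sigma$.

The first sequence is the classical extremal example. Arrange $m^2$ features $f_{i,j}$ in a square array, and let $R_m$ consist of the rules

$$(f_{i,1}=1)\wedge\dots\wedge(f_{i,m}=1)\to1,\qquad i=1,\dots,m.$$

**Proposition 1** *For the task $T(\varphi,R_m,2)$, we have $h^a\le m$, $h^d=m^2$, and $h^d_\varepsilon\ge(1-2\varepsilon)\,m(m+1)/2$.*

*Proof.* The solution 1 is justified by a row of ones, and the solution 0 by one zero from each row. Hence $h^a\le m$.

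Answer each query of a DDT by 1, unless it concerns the last uncomputed feature of a row, in which case answer 0. Both solutions remain possible until all features are computed. Hence $h^d=m^2$.

Let $\bar b$ have exactly one zero in each row, at independent uniformly random positions. Obtain $\bar b'$ from $\bar b$ by changing the zero in a uniformly random row to 1. Let $\mu$ be the even mixture of the distributions of $\bar b$ and $\bar b'$. Consider a DDT of depth $D$ with error at most $\varepsilon$. We may assume that it accepts every tuple and repeats no feature on a path.

Let $\rho_i$ be the probability that, on $\bar b$, the tree finds the zero of row $i$. If it does not find the zero that is changed, then it gives the same answer on $\bar b$ and $\bar b'$, and one of the two answers is wrong. Therefore $\sum_i\rho_i\ge(1-2\varepsilon)m$.

Fix all rows of $\bar b$ except row $i$. Suppose that the tree computes $r$ features of row $i$ when this row consists of ones. With a zero at a random position, the tree finds the zero with probability $r/m$, and it computes the $j$th of these $r$ features with probability at least $1-(j-1)/m$. The expected number of queries to row $i$ is therefore at least

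$$r\left(1-\frac{r-1}{2m}\right)\ge\frac rm\cdot\frac{m+1}2 .$$

Averaging over the other rows and summing over $i$, we obtain $D\ge\frac{m+1}2\sum_i\rho_i$. □

The second sequence uses error-correcting codes, as does the separation of certificate complexity from its fractional version in [18].

Let $m\ge34$ be even. There is a binary linear code $C$ of length $m$ and dimension $m/2$ such that all nonzero words of $C$ and of its dual have weight greater than $m/10$. Indeed, take $C=\{(z,Az)\}$ for a uniformly random square binary matrix $A$. Its dual is $\{(A^{T}z,z)\}$. A fixed nonzero word lies in each of these codes with probability at most $2^{-m/2}$. There are at most $2^{0.47m}$ words of weight at most $m/10$, and $2\cdot2^{-0.03m}<1$.

Let $g$ be the indicator function of $C$, and put $t=\lfloor\sqrt m\rfloor$. Let $\mathrm{addr}$ be the function of $t$ address bits and $2^t$ data bits that returns the addressed data bit. On three disjoint sets of features, define

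$$\psi(\bar x,\bar y,\bar z)=g(\bar x)\oplus g(\bar y)\oplus\mathrm{addr}(\bar z).$$

This function depends on more than $2^t$ features. Let $Q_m$ contain, for each tuple on which $\psi=1$, a rule applicable for that tuple only. Then $\varphi=\psi$.

**Proposition 2** *The task $T(\varphi,Q_m,2)$ has the following properties.*

*(a) $\sigma\le121m$.*

*(b) Every terminal system has more than $m/5$ equations.*

*(c) For each solution, there is a tuple with this solution and $m$ coordinates such that changing any one of them changes the solution.*

*(d) The real multilinear polynomial representing $\varphi$ has degree at least $m/2$.*

*Proof.* (a) For $\bar x\in C$, give every coordinate the weight $\sqrt{21/m}$. For $\bar x\notin C$, choose a nearest codeword $\bar c_0$ and an index $i_0\in\Delta(\bar x,\bar c_0)$. Give every coordinate the weight $(20/m)\sqrt{m/21}$, and add $\sqrt{m/21}$ at $i_0$. In both cases, the total weight is $\sqrt{21m}$.

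Let $\bar c\in C$ and $\bar x\notin C$, and sum the products of their weights over $\Delta(\bar c,\bar x)$. If $\bar c=\bar c_0$, the index $i_0$ contributes at least 1. Otherwise, $m/10<|\Delta(\bar c,\bar c_0)|\le2|\Delta(\bar c,\bar x)|$, so more than $m/20$ indices contribute at least $20/m$ each. In both cases, the sum is at least 1.

For $\bar z$, give weight 1 to the address bits and the addressed data bit, and weight 0 to the other bits. Two inputs with different values of $\mathrm{addr}$ differ in a bit that has weight 1 for both.

Let $u_{\bar b}=v_{\bar b}$ be the concatenation of the vectors for the three parts of $\bar b$. If $\psi$ differs on two tuples, then one of its three summands differs, so (1) holds. Finally, $\|u_{\bar b}\|\le2\sqrt{21m}+\sqrt m+1\le11\sqrt m$.

(b) A terminal system makes each summand constant. By the bound on the dual code, any values of at most $m/10$ coordinates extend to a codeword. Changing one other coordinate of this codeword gives a word outside $C$. So more than $m/10$ equations are needed for each of $\bar x$ and $\bar y$.

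(c) Take $\bar x\in C$ and choose $\bar z$ to obtain the required solution. Changing any coordinate of $\bar x$ changes $\psi$.

(d) The function $g$ is a restriction of $\psi$ and is nonzero on a $2^{-m/2}$ fraction of its inputs. A nonzero multilinear polynomial of degree $r$ is nonzero on at least a $2^{-r}$ fraction of the Boolean cube. □

By (b)-(d), all certificate sizes, both one-sided block sensitivities, and the degree are $\Omega(m)$. So every product of two of these quantities is $\Omega(m^2)$, whereas $\sigma=O(m)$. The depth for this particular task is easy to estimate directly. The purpose of the example is to compare the general bounds.

## 4. Comparative Analysis of DDTs, NDTs, and Weight Schemes

We first show that an NDT gives weight schemes. Boolean versions of most of these inequalities appear in [10] [11].

**Lemma 3** *For every task, $h^f\le h^e\le h^a$, $\sigma\le(h^e)^2$, and $\sigma\le h^ah^f$.*

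*Proof.* A family satisfying (2) also satisfies (3), since its coordinates are at most 1. It also gives a weight scheme with $u_{\bar b}=v_{\bar b}=w_{\bar b}$ and any order. Hence $h^f\le h^e$ and $\sigma\le(h^e)^2$.

Take an NDT of depth $h^a$ solving the task. For each $\bar b$, choose a path $\mathcal P_{\bar b}$ accepting $\bar b$, and let $w_{\bar b}$ be the indicator vector of the features on this path. Suppose that $\varphi(\bar b)\ne\varphi(\bar d)$. No tuple is accepted by both $\mathcal P_{\bar b}$ and $\mathcal P_{\bar d}$, so some feature occurs on both paths with different values. This proves (2), and $h^e\le h^a$.

Now let $v_{\bar d}$ be an optimal family for (3). Obtain $\bar c$ from $\bar d$ by imposing the equations of $K(\mathcal P_{\bar b})$. Then $\varphi(\bar c)=\varphi(\bar b)\ne\varphi(\bar d)$, and

$$\sum_{i\in\Delta(\bar b,\bar d)}w_{\bar b}(i)v_{\bar d}(i)=\sum_{i\in\Delta(\bar c,\bar d)}v_{\bar d}(i)\ge1.$$

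Thus the vectors $u_{\bar b}=w_{\bar b}$ and $v_{\bar d}$ form a weight scheme of value at most $h^ah^f$. □

To pass from weights to a DDT, it is convenient to let the first vector depend on the information already obtained.

**Definition 8** *Let $\varphi$ be nonconstant. An adaptive scheme consists of a linear order on the solutions, a weight vector $v_{\bar d}$ for every tuple $\bar d$, and a weight vector $u_\alpha$ for every consistent nonterminal system $\alpha$. We require that*

$$\sum_{i\in I(\alpha)}u_\alpha(i)\,v_{\bar d}(i)\ge1 \tag{4}$$

*for every $\bar d\in E_k^n(\alpha)$ whose solution is not the least value of $\varphi$ on $E_k^n(\alpha)$. The value of the scheme is $\max_\alpha\|u_\alpha\|\cdot\max_{\bar d}\|v_{\bar d}\|$.*

Given an adaptive scheme, the following algorithm describes the work of a DDT on a tuple $\bar b$. It keeps a *load* $\ell_i$ for every feature.

**Algorithm $\mathcal W$**

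*Step 1:* Put $\alpha:=\varnothing$ and $\ell_i:=0$ for all $i$.

*Step 2:* If $\alpha$ is terminal, return the value of $\varphi$ on $E_k^n(\alpha)$ and stop.

*Step 3:* Find

$$t=\min\left\{\frac{1-\ell_i}{u_\alpha(i)}:\ i\in I(\alpha),\ u_\alpha(i)>0\right\},$$

and let $i_0$ be the least index attaining the minimum. For every $i\in I(\alpha)$, put $\ell_i:=\ell_i+t\,u_\alpha(i)$. Compute $f_{i_0}$, add the equation $f_{i_0}=b_{i_0}$ to $\alpha$, and return to Step 2.

In Step 3, the system $\alpha$ is nonterminal, so (4) applies to at least one tuple. The minimum is therefore taken over a nonempty set. The case $t=0$ is allowed.

**Lemma 4** *If $\varphi$ is nonconstant, then $h^d$ equals the minimum value of an adaptive scheme.*

*Proof.* Consider an adaptive scheme with $U=\max_\alpha\|u_\alpha\|$ and $V=\max_{\bar d}\|v_{\bar d}\|$. Each repetition of Step 3 computes a new feature, whose choice depends only on the earlier answers. The algorithm stops only at a terminal system. Hence it describes a DDT solving the task. We show that the depth of this DDT is at most $UV$.

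Fix an input, and suppose that Step 3 is performed $p\ge1$ times. Let $\alpha_j$ be the system at the beginning of the $j$th repetition, and let $t_j$ be the number found in it. By the choice of $t_j$, all loads stay in $[0,1]$, and $t_j\ge0$. The final loads are

$$\ell_i=\sum_{j:\ i\in I(\alpha_j)}t_j\,u_{\alpha_j}(i).$$

Each of the $p$ computed features has load exactly 1. Therefore

$$p\le\sum_{i=1}^n\ell_i\le U\sum_{j=1}^pt_j. \tag{5}$$

Since $\alpha_p$ is nonterminal, there is a tuple $\bar d\in E_k^n(\alpha_p)$ whose solution is not the least one on $E_k^n(\alpha_p)$. For every $j\le p$, we have $E_k^n(\alpha_p)\subseteq E_k^n(\alpha_j)$. So $\bar d$ belongs to $E_k^n(\alpha_j)$, and its solution is not the least one there either. Applying (4) to each $\alpha_j$ with this one tuple, we obtain

$$\sum_{j=1}^pt_j\le\sum_{j=1}^pt_j\sum_{i\in I(\alpha_j)}u_{\alpha_j}(i)v_{\bar d}(i)=\sum_{i=1}^n\ell_i\,v_{\bar d}(i)\le V. \tag{6}$$

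Inequalities (5) and (6) give $p\le UV$.

Conversely, take a DDT of depth $h^d$ solving the task. Let $v_{\bar d}$ be the indicator vector of the features on the path accepting $\bar d$. For a nonterminal $\alpha$, descend from the root using the values given by $\alpha$. This descent cannot reach a leaf, so it stops at a feature $f_i$ with $i\in I(\alpha)$. That feature lies on the path of every tuple from $E_k^n(\alpha)$. Let $u_\alpha$ be the $i$th unit vector. Then (4) holds for any order, and the value of the scheme is at most $h^d$. □

**Theorem 5** *For every task $T(\varphi,S,k)$,*

$$h^a\le h^d\le\sigma\le\min\{(h^e)^2,\ h^ah^f\}\le(h^a)^2 .$$

*Proof.* If $\varphi$ is constant, all these parameters are zero. Suppose that it is not. The first inequality holds because a DDT solving the task is an NDT solving it. The last two follow from Lemma 3.

Consider a weight scheme. For each consistent nonterminal $\alpha$, choose a tuple $\bar c\in E_k^n(\alpha)$ with the least solution, and put $u_\alpha=u_{\bar c}$. If $\bar d\in E_k^n(\alpha)$ has another solution, then $\varphi(\bar c)\prec\varphi(\bar d)$ and $\Delta(\bar c,\bar d)\subseteq I(\alpha)$. Thus (1) implies (4). We have obtained an adaptive scheme whose value is at most that of the weight scheme. By Lemma 4, $h^d\le\sigma$. □

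**Corollary 1** *Every nonconstant Boolean function has a DDT of depth at most $\mathrm{CG}$, and hence at most $\mathrm{EC}^2$.*

For the DRS $R_m$, Proposition 1 and Theorem 5 give $h^d=\sigma=(h^e)^2=m^2$. So neither the constants nor the exponents in Corollary 1 can be reduced. For the DRS $Q_m$, Proposition 2 gives

$$m/5<h^a\le h^d\le\sigma\le121m .$$

Here the new bound has the correct order, while the bound $(h^a)^2$ is quadratically larger. No greater gap is possible, since $h^a\le\sigma$ for every task.

The proof of $h^d\le\sigma$ does not require that all tuples be possible inputs. It remains valid when $E_k^n$ is replaced by any nonempty subset in the definitions, and so it covers decision tables and partial functions. The comparisons with $h^a$ in Lemma 3 do use the whole set $E_k^n$.

## 5. A Greedy Approach to DDTs with Small Error

Throughout this section, $\varphi$ is nonconstant and $\mu$ is a probability distribution on $E_k^n$. We fix a real number $h\ge h^e$ and vectors $w_{\bar b}\in[0,1]^n$ satisfying (2) and $\|w_{\bar b}\|\le h$. Condition (2) implies $h\ge1$.

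For nonnegative functions $Y,Z$ on $E_k^n$, put

$$B(Y,Z)=\sum_{\varphi(\bar b)\ne\varphi(\bar d)}Y(\bar b)Z(\bar d),\qquad \Psi(Z)=\sqrt{B(Z,Z)},$$

where the sum is over ordered pairs of tuples. For a solution $s$, let $Z_s$ be the sum of $Z$ over the tuples with this solution, and let $|Z|=\sum_sZ_s$.

**Lemma 6** *For nonnegative functions $Y$ and $Z$,*

$$\Psi(Y)\Psi(Z)\le B(Y,Z)\qquad\text{and}\qquad |Z|-\max_sZ_s\le\Psi(Z).$$

*Proof.* We have $B(Y,Z)=|Y||Z|-\sum_sY_sZ_s$. Hence the vectors $(\Psi(Y),(Y_s)_s)$ and $(\Psi(Z),(Z_s)_s)$ have Euclidean lengths $|Y|$ and $|Z|$. The Cauchy–Schwarz inequality gives $\Psi(Y)\Psi(Z)+\sum_sY_sZ_s\le|Y||Z|$, which is the first claim. The second follows from

$$\Psi(Z)^2=|Z|^2-\sum_sZ_s^2\ge|Z|\left(|Z|-\max_sZ_s\right)\ge\left(|Z|-\max_sZ_s\right)^2 .\qquad\square$$

Fix $\lambda>0$. For a consistent system $\alpha$, let $a_\alpha(\bar b)=\sum_{i\in I(\alpha)}w_{\bar b}(i)$ be the weight that $\bar b$ places on the uncomputed features. Define

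$$Z_\alpha(\bar b)=\mu(\bar b)\exp\left(\lambda\,\frac{a_\alpha(\bar b)\,(a_\alpha(\bar b)+1)}2\right)$$

for $\bar b\in E_k^n(\alpha)$, and $Z_\alpha(\bar b)=0$ for all other tuples. We use $\Psi(Z_\alpha)$ to measure uncertainty.

**Lemma 7** *If $\Psi(Z_\alpha)>0$, then there is $i\in I(\alpha)$ such that*

$$\sum_{c\in E_k}\Psi\left(Z_{\alpha\cup\{f_i=c\}}\right)\le e^{-\lambda+\lambda^2h/2}\,\Psi(Z_\alpha).$$

*Proof.* Write $Z=Z_\alpha$ and $a=a_\alpha$, and let $\omega_i$ be the function $\bar b\mapsto w_{\bar b}(i)$. Let $\mathbb E$ denote expectation with respect to the probability distribution

$$\pi(\bar b)=\frac{Z(\bar b)}{\Psi(Z)^2}\sum_{\bar d:\ \varphi(\bar d)\ne\varphi(\bar b)}Z(\bar d).$$

For any nonnegative function $q$, we have $\mathbb Eq=B(qZ,Z)/\Psi(Z)^2$. So Lemma 6 gives

$$\Psi(qZ)\le\Psi(Z)\,\mathbb Eq. \tag{7}$$

Tuples in the support of $Z$ differ only at indices from $I(\alpha)$. By (2),

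$$\sum_{i\in I(\alpha)}\Psi(\omega_iZ)^2=\sum_{\varphi(\bar b)\ne\varphi(\bar d)}Z(\bar b)Z(\bar d)\sum_{i\in I(\alpha)}w_{\bar b}(i)w_{\bar d}(i)\ge\Psi(Z)^2 .$$

Condition (2) also shows that $a>0$ on the support of $\pi$. Using (7) and then the Cauchy–Schwarz inequality, we obtain

$$1\le\sum_{i\in I(\alpha)}(\mathbb E\omega_i)^2\le\sum_{i\in I(\alpha)}\mathbb E[a\omega_i]\;\mathbb E[\omega_i/a].$$

The numbers $\mathbb E[\omega_i/a]$, $i\in I(\alpha)$, sum to 1. Hence $\mathbb E[a\omega_i]\ge1$ for some $i\in I(\alpha)$. Fix this index.

When $f_i$ is computed, $a$ becomes $a-\omega_i$. The quantity $a(a+1)/2$ therefore decreases by $a\omega_i+\omega_i(1-\omega_i)/2\ge a\omega_i$. Thus $Z_{\alpha\cup\{f_i=c\}}=q_cZ$ for nonnegative functions $q_c$ with $\sum_cq_c\le e^{-\lambda a\omega_i}$. By (7),

$$\sum_{c\in E_k}\Psi\left(Z_{\alpha\cup\{f_i=c\}}\right)\le\Psi(Z)\,\mathbb E\,e^{-\lambda a\omega_i}.$$

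Since $0\le a\omega_i\le h$, convexity of the exponential function gives

$$\mathbb E\,e^{-\lambda a\omega_i}\le1-\frac{1-e^{-\lambda h}}h\,\mathbb E[a\omega_i]\le1-\frac{1-e^{-\lambda h}}h\le1-\lambda+\frac{\lambda^2h}2\le e^{-\lambda+\lambda^2h/2}.\qquad\square$$

The next algorithm describes the work of a DDT of depth at most $D$ on a tuple $\bar b$.

**Algorithm $\mathcal V$**

*Step 1:* Put $\alpha:=\varnothing$.

*Step 2:* If $\Psi(Z_\alpha)=0$ or $\alpha$ has $D$ equations, return a solution of the largest $\mu$-measure within $E_k^n(\alpha)$ and stop. Ties are broken by a fixed order of solutions.

*Step 3:* Choose the least $i\in I(\alpha)$ that minimizes $\sum_c\Psi(Z_{\alpha\cup\{f_i=c\}})$. Compute $f_i$, add the equation $f_i=b_i$ to $\alpha$, and return to Step 2.

**Theorem 8** *Let $\varphi$ be nonconstant, $h\ge h^e(\varphi,S,k)$, and $M=h(h+1)/2$. For every distribution $\mu$ on $E_k^n$ and every integer $D>M$, there is a DDT of depth at most $D$ whose error under $\mu$ is at most*

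$$\exp\left(-\frac{(D-M)^2}{2hD}\right).$$

*Consequently, for $0<\varepsilon<1$,*

$$h^d_\varepsilon\le\left\lceil\frac{h(h+1)}2+h\sqrt{(h+1)\ln(1/\varepsilon)}+2h\ln(1/\varepsilon)\right\rceil .$$

*In particular, one can take $h=h^a(\varphi,S,k)$.*

*Proof.* Consider the DDT described by algorithm $\mathcal V$ with $\lambda=(D-M)/(hD)$. Let $\Sigma_j$ be the sum of $\Psi(Z_\alpha)$ over the systems $\alpha$ with $j$ equations that arise in this tree. We have $\Sigma_0\le|Z_\varnothing|\le e^{\lambda M}$. Lemma 7 gives $\Sigma_{j+1}\le e^{-\lambda+\lambda^2h/2}\,\Sigma_j$ for $j<D$. Therefore

$$\Sigma_D\le\exp\left(-\lambda(D-M)+\frac{\lambda^2hD}2\right)=\exp\left(-\frac{(D-M)^2}{2hD}\right).$$

Let $\alpha$ be the system of a leaf. Let $Y$ equal $\mu$ on $E_k^n(\alpha)$ and zero elsewhere. This leaf contributes $|Y|-\max_sY_s$ to the error. By Lemma 6 and the inequality $Y\le Z_\alpha$, the contribution is at most $\Psi(Y)\le\Psi(Z_\alpha)$. For leaves with fewer than $D$ equations, this quantity is zero. So the error is at most $\Sigma_D$.

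For the second claim, put $L=\ln(1/\varepsilon)$ and $r=D-M$. If $r\ge\sqrt{2hML}+2hL$, then

$$r^2\ge r\sqrt{2hML}+2hLr\ge2hML+2hLr=2hDL,$$

and the error is at most $\varepsilon$. It remains to note that $2hM=h^2(h+1)$. The choice $h=h^a$ is permitted by Lemma 3. □

Theorem 8 and Proposition 1 together determine the leading term.

**Corollary 2** *Let $m\to\infty$, and let $\varepsilon=\varepsilon(m)>0$ satisfy $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(m)$. Then the maximum of $h^d_\varepsilon$ over all tasks with $h^a\le m$ is $(1/2+o(1))\,m^2$.*

## 6. Conclusion

We strengthened the inequality $h^d\le(h^a)^2$ in two ways. For DDTs that solve the task exactly, its right-hand side can be replaced by $\sigma$, which is never larger and is sometimes quadratically smaller. For DDTs whose error tends to zero more slowly than exponentially in $h^a$, the optimal constant in the quadratic bound is $1/2$.

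Two questions are left open. The first is whether $\sigma$ is always bounded, up to a constant factor, by the product of certificate complexity and block sensitivity. The second is whether every distribution admits a DDT that makes no errors and has average depth at most $(1/2+o(1))(h^a)^2$.
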